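# Shared or Dedicated Channels for Prioritized IoT Traffic: Stability of Spatially Interacting Vacation Queues with Many Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The priority classes of an uplink Internet of Things (IoT) network can share all $C$ channels, or each class can be given a dedicated pool. Sharing has been reported to be better on the basis of a decoupling approximation. This paper studies the question for the exact interacting queues, with preemptive priorities, infinite buffers, Rayleigh fading and an arbitrary static geometry. We assume that noise and interference load per channel are bounded, that every pool holds at least a fixed fraction of the channels, and that the number of devices is at most a small constant times $C^2$. Under these assumptions, a recursion of greatest fixed points decides the stability of shared and dedicated allocation up to a prescribed margin $\varepsilon$ in each class, even when the fixed point is not unique. If all devices have the same class mix, then any traffic that some partition of the channels carries with this margin is also carried by sharing. Sharing is nevertheless not optimal. In heavily and uniformly loaded networks, nested guard channels multiply the stable throughput by almost the number of classes. For a common class mix, this factor is the best possible among pools that can also carry each class alone. Two counterexamples delimit the results. With two channels and unbounded load, a partition can beat sharing by any factor. With $O(C^2\log C)$ devices, the fixed-point test can fail.

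**Index Terms.** Internet of Things, priority queues, vacation queues, interacting queues, stability region, channel allocation, grant-free access.

## I. Introduction

An IoT device may hold alarms, control messages and routine reports at the same time, but it has only one radio. Its queues interact in two ways. Inside the device, an urgent packet suspends the service of the others. Across the network, each transmission lowers the success probability of other devices and so keeps them transmitting for longer.

### A. Background and Motivation

Emara, ElSawy and Bauch [1] modeled such a network by spatially interacting vacation queues. They compared a shared allocation, in which every packet may use every channel, with dedicated allocations, in which the channels are partitioned among the classes. Their numerical stability frontiers favor sharing. The analysis treats the devices as independent and gives all of them the coverage probability of a typical device.

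Whether sharing is better for the actual queues is not obvious. Moving a device into one pool removes its interference from the other pools, so the dedicated system is not monotone. The fixed-point equations can have several solutions. Moreover, explicit stability regions are unavailable in general even for one class on one channel. We seek an answer that does not depend on the positions of the devices or on the sizes chosen for the pools.

### B. Related Work

The stability of buffered slotted ALOHA was first studied in [2]. Dominant systems with dummy packets were developed in [3], [4] and extended to coupled servers in [5]. These criteria involve stationary laws of smaller systems, which are generally unknown.

The closest result to our Theorem 1 is due to Bordenave, McDonald and Proutière [6]. They prove that the decoupled stability region becomes exact as the number of users grows, for one collision channel and finitely many user types. Their theorem is stated for attempt probabilities that sum to at most one, and they discuss ways to remove that restriction. Multipacket reception is considered in [7], and fixed-point analyses with several receivers in [8]. Exact conditions for several classes are given in [9] for devices whose positions are redrawn in every slot. Recent steady-state error bounds for heterogeneous mean-field models [10] assume finite local state spaces and a stable mean-field dynamics. None of these results covers priority queues with class-dependent pools.

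The benefit of pooling independent traffic streams is classical [11]. For random access, preamble partitioning is optimized in [12]. Sharing, partitioning and reservation are compared in [13] for coded random access, where stability refers to successful decoding rather than to queues. Guard channels and trunk reservation are standard in loss networks [14], [15]. We know of no earlier proof that sharing dominates partitioning for interacting queues.

### C. Contributions

The three theorems assume bounded noise and interference load, pools holding at least a fixed fraction of the channels, and $n\le\gamma C^2$ devices. The constant $\gamma$ depends only on these bounds, the desired accuracy and the number of classes. The interference coefficients and arrival rates may differ from device to device.

- Theorem 1 gives a fixed-point test for stability under disjoint pools, exact up to a margin in each class. No independence between devices is assumed.
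- Theorem 2 proves that, for a common class mix and up to such a margin, no partition carries traffic that sharing cannot carry.
- Theorem 3 shows that the largest gain from overlapping pools is a factor $N$, the number of classes, when the mix is common and each class must also be stable alone.
- Propositions 1 and 2 show that the comparison is false for general networks with few channels, and that the exponent $2$ in Theorem 1 cannot be increased.

The main tool is a concentration inequality for the interacting devices that is uniform in time (Lemma 1). It uses negative association [16], [17] to obtain a Hölder-type inequality in the style of [18]. We also use dummy packets as in [3], [4] and the monotonicity argument of Loynes [19].

### D. Notation and Organization

Inequalities and minima of vectors are coordinatewise, and $v<r$ means strict inequality in every coordinate. The letter $K$ denotes a constant that depends only on the parameters $L$ and $c$ introduced below and may change from line to line.

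Section II gives the model. Section III compares each device with an isolated vacation queue. Section IV contains the main theorems. Section V presents examples and counterexamples, and Section VI concludes.

## II. System Model

### A. Spatial and Physical Layer Parameters

There are $n$ static devices and $C$ channels. Device $x$ transmits to base station $b(x)$. The power received from device $y$ at base station $b$ is $\rho_{y,b}$ times a unit exponential variable, independently over devices, base stations and slots. A packet is decoded if its signal to interference and noise ratio exceeds $\theta$. The noise power is $\sigma^2$.

If the other devices on the channel of $x$ form the set $Y$, then $x$ succeeds with probability $s_x\prod_{y\in Y}(1-a_{xy})$, where

$$
s_x=e^{-\theta\sigma^2/\rho_{x,b(x)}},\qquad
a_{xy}=\frac{\theta\rho_{y,b(x)}}{\rho_{x,b(x)}+\theta\rho_{y,b(x)}}\quad(y\ne x).
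$$

We set $a_{xx}=0$ and $A=(a_{xy}/C)$. We allow $\rho_{y,b}=\infty$ for $b\ne b(y)$, which represents a hard collision with $a_{xy}=1$. The successes of different devices in a slot are dependent, and this dependence is retained throughout.

### B. MAC Layer Parameters

Each device has $N$ infinite queues, with class 1 having the highest priority. Infinite buffers correspond to the drift condition that defines the non-overflow region in [1]. Arrivals join at the end of a slot and are independent over devices, classes and slots. The number of class-$i$ arrivals at $x$ in a slot has a fixed bounded law, has mean $\alpha_{x,i}$, and is zero with positive probability. The results depend on these laws only through their means.

Class $i$ has a pool $P_i$ of $C_i=c_iC$ channels. Let $H_x(t)$ be the smallest index of a nonempty queue at $x$ in slot $t$, with $H_x(t)=\infty$ if there is none. If $H_x(t)=i$, then $x$ sends a class-$i$ packet on a uniformly chosen channel of $P_i$. A failed packet stays in its queue.

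An allocation is *dedicated* if the pools partition the channels. It is *shared* if every pool contains all channels. Under sharing, the total backlogs evolve as a network with one class and $c_1=1$, and we identify sharing with that network.

Let $\pi_y(k)$ be the probability that $y$ uses channel $k$ in slot $t$, given the past. The success probability of a class-$i$ packet sent by $x$ is

$$
p_{x,i}(t)=\frac{s_x}{C_i}\sum_{k\in P_i}\prod_y\bigl(1-a_{xy}\pi_y(k)\bigr). \tag{1}
$$

The network is *stable* if the empty state is reached almost surely from every state and has a finite mean return time. The traffic has a *common mix* if $\alpha_{x,i}=\lambda_x\beta_i$ with $\sum_i\beta_i=1$. The intensities $\lambda_x$ are arbitrary.

For $L\ge1$ and $0<c\le1$, the network is *$(L,c)$-regular* if

$$
\sum_yA_{xy}\le L,\qquad s_x\ge e^{-L},\qquad c_i\ge c\qquad\text{for all }x,i.
$$

In Sections III and IV we take $cC\ge2$. This follows from $n\le\gamma C^2$ when $\gamma$ is small, since then $C\ge\gamma^{-1/2}$. We will use

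$$
e^{-z-z^2}\le1-z\le e^{-z},\qquad 0\le z\le\tfrac12. \tag{2}
$$

In particular, $p_{x,i}(t)\ge p_0:=e^{-L-2L/c}$.

*Remark 1.* Consider the model of [1] on a bounded region, with a fixed number of base stations and a Poisson number of devices whose mean is proportional to $C$. Then $n=O(C)$ with probability tending to one. As $C\to\infty$, the assumptions on size and load therefore hold for all positions of the devices. The infinite plane is not covered.

## III. Microscopic Queueing Theory Analysis

### A. Device Inputs

For each device and slot, define a variable $U_x(t)$ using independent auxiliary randomness. If $x$ sends class $i$, then $U_x(t)$ is uniform on $[0,p_{x,i}(t)]$ after a success and uniform on $(p_{x,i}(t),1]$ after a failure. If $x$ is idle, it is uniform on $[0,1]$.

The *input* $\xi_x(t)$ consists of $U_x(t)$ and the arrivals at $x$ in slot $t$. Given the past of the whole network, $\xi_x(t)$ has a fixed law in which $U_x(t)$ is uniform and independent of the arrivals. Each device thus has an i.i.d. input sequence. The sequences of different devices are dependent, but weighted sums concentrate as they would for independent devices.

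**Lemma 1.** *In an $(L,c)$-regular network, fix $x$ and $t$. For each $y$, let $f_y\in[0,1]$ be any function of $\xi_y(0),\dots,\xi_y(t-1)$. Then for $0<\delta\le1$,*

$$
\mathbb P\Bigl\{\Bigl|\sum_yA_{xy}(f_y-\mathbb Ef_y)\Bigr|>\delta\Bigr\}\le2e^{-\delta^2C/K}.
$$

*This remains true if some devices are supplied with dummy packets.*

*Proof.* See Appendix A. ∎

### B. Comparison with Isolated Vacation Queues

The *density* of a sequence of events $E_t$ is $\limsup_T T^{-1}\sum_{t<T}\mathbb P(E_t)$. A statement about a device and a slot holds *up to $\omega$* if, for each device, the slots in which it fails have density at most $\omega$. Define

$$
V_{x,i}(t)=\sum_yA_{xy}\mathbf 1\{H_y(t)\le i\}.
$$

A device is *pinned in class $i$* if dummy packets keep its $i$-th queue nonempty.

**Lemma 2.** *Consider an $(L,c)$-regular network with a fixed initial state. Fix a class $i$, a number $0<\delta\le1$, and constants $\bar p_{y,j}>0$ for $j\le i$. Put*

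$$
m_y=\min\Bigl\{1,\sum_{j\le i}\frac{\alpha_{y,j}}{\bar p_{y,j}}\Bigr\},\qquad
\omega'=K\bigl(\omega/\delta+e^{-\delta^2C/K}\bigr).
$$

*(a) If, up to $\omega$, $p_{y,j}(t)\ge\bar p_{y,j}$ for all $j\le i$, then $V_{x,i}(t)\le(Am)_x+\delta$ up to $\omega'$.*

*(b) If, up to $\omega$, $p_{y,j}(t)\le\bar p_{y,j}$ for all $j\le i$, then $V_{x,i}(t)\ge(Am)_x-\delta$ up to $\omega'$. Moreover, the slots with $H_y(t)>i$ have density at most $1-m_y+\omega/p_0$. If some devices are pinned in class $i$, this holds with $m_y=1$ for those devices.*

*(c) Suppose that the hypothesis of (a) holds with $i=N$ from every initial state, that $m\le1-\delta$, and that $\omega\le p_0\delta/(8n)$. Then the network is stable.*

*Proof.* See Appendix B. ∎

## IV. Macroscopic Large Scale Analysis

### A. The Fixed-Point Test

Assume that the pools are pairwise disjoint, and define

$$
\Psi_i(v)_x=\frac{\alpha_{x,i}}{s_x}\exp\bigl((Av)_x/c_i\bigr).
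$$

Start with $r_1=(1,\dots,1)$. For $w\ge0$, let $q_i(w)$ be the greatest fixed point in $[0,r_i]$ of

$$
v\mapsto\min\{r_i,\,w\Psi_i(v)\}. \tag{3}
$$

Put $q_i=q_i(1)$ and $r_{i+1}=r_i-q_i$. Here $r_{x,i}$ represents the fraction of time that the higher classes leave available at $x$. Class $i$ *passes at level $w$* if $q_i(w)<r_i$. The recursion continues as long as the classes pass at level 1.

We use Tarski's theorem [20] in the following form. A monotone self-map $G$ of $[0,r]$ has a greatest fixed point, which dominates every $v\le G(v)$. It also has a least fixed point, which is dominated by every $v\ge G(v)$. In particular, passing at one level implies passing at all lower levels.

**Lemma 3.** *Let $\Psi(v)_x=b_xe^{(Mv)_x}$, where $b$ and the matrix $M$ are nonnegative, and let $r>0$. Let $q(w)$ be the greatest fixed point of $\min\{r,w\Psi\}$. Let $u(w)\in[0,\infty]^n$ be the limit of the iterates of $w\Psi$ started at $0$.*

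*(a) Each coordinate of $u(w)$ is nondecreasing and convex in $w$, and $u(0)=0$.*

*(b) Let $Z=\{x:q(w)_x=r_x\}$. If $\min\{r,w\Psi(v)\}\le v\le r$ and $v=r$ on $Z$, then $v\ge q(w)$.*

*(c) If $q(w)<r$, then $q(w')=u(w')$ for all $0\le w'\le w$.*

*Proof.* Each iterate is a power series in $w$ with nonnegative coefficients and no constant term. This gives (a).

For (b), write $q=q(w)$. Let $v^*$ be the least fixed point of the map that equals $r$ on $Z$ and $\min\{r,w\Psi\}$ elsewhere. Then $v^*\le v$ and $v^*\le q$. Outside $Z$, both $v^*$ and $q$ are below $r$, so there $w\Psi(v^*)=v^*$ and $w\Psi(q)=q$.

For small $h>0$, the vector $q^h=q+h(q-v^*)$ lies in $[q,r]$. Outside $Z$, convexity gives

$$
w\Psi(q^h)\ge(1+h)\,w\Psi(q)-h\,w\Psi(v^*)=q^h.
$$

On $Z$, we have $w\Psi(q^h)\ge w\Psi(q)\ge r=q^h$. Tarski's theorem gives $q^h\le q$, so $v^*=q$.

For (c), we have $q(w')\le q(w)<r$, so $q(w')$ is a fixed point of $w'\Psi$. Hence $u(w')\le q(w')$. Thus $u(w')$ is a fixed point of the capped map, and (b) with $Z=\emptyset$ gives equality. ∎

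Suppose that classes $1,\dots,i$ pass at level $1+\varepsilon$, where $0<\varepsilon<1$. By Lemma 3, $q_j\le r_j/(1+\varepsilon)$ for $j\le i$. Therefore

$$
r_{i+1}\ge(\varepsilon/2)^i. \tag{4}
$$

Since $q_i(w)$ is convex and lies in $[0,1]^n$ for $w\le1+\varepsilon$, we also have

$$
\|q_i(w)-q_i\|_\infty\le2|w-1|/\varepsilon,\qquad 0\le w\le1+\varepsilon/2. \tag{5}
$$

**Theorem 1.** *For every $L$, $c$ and $0<\varepsilon<1$ there is $\gamma>0$ such that the following holds in every $(L,c)$-regular network with pairwise disjoint pools and $n\le\gamma C^2$.*

*(a) If every class passes at level $1+\varepsilon$, the network is stable. The long-run fraction of slots in which $x$ sends class $i$ is then within $\varepsilon$ of $q_{x,i}$.*

*(b) If classes $1,\dots,i-1$ pass at level $1+\varepsilon$ and class $i$ does not pass at level $1-\varepsilon$, the network is unstable.*

*Proof.* See Appendix C. ∎

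The case $N=1$ covers sharing. An uncongested solution of the fixed-point equation is not sufficient for stability, since the test uses the greatest solution.

### B. Dedicated versus Shared Allocation

Let $\alpha^{(i)}$ be obtained from $\alpha$ by multiplying all class-$i$ rates by $1+\varepsilon$.

**Theorem 2.** *For every $L$, $c$ and $0<\varepsilon<1$ there is $\gamma>0$ with the following property. Consider an $(L,c)$-regular network with $n\le\gamma C^2$, a dedicated allocation, and rates $\alpha$ with a common mix. If the dedicated network is stable at each of $\alpha^{(1)},\dots,\alpha^{(N)}$, then the shared network is stable at $\alpha$.*

*Moreover, the dedicated network is stable at $\alpha$. At these rates, the fraction of slots in which any device transmits under sharing exceeds its fraction under the dedicated allocation by at most $\varepsilon$.*

*Proof.* Put $\varepsilon_1=\varepsilon/4$ and $\varepsilon_2=(\varepsilon_1/2)^{N+1}/N$. Since $N\le1/c$, we may choose $\gamma$ so that Theorem 1 applies with both margins.

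We first show by induction that, at the rates $\alpha$, every class passes at level $1+\varepsilon_1$. Suppose this holds for the classes before $i$. Their tests are the same at $\alpha^{(i)}$, where the network is stable. By Theorem 1(b), class $i$ passes at level $1-\varepsilon_1$ for the rates $\alpha^{(i)}$. It therefore passes at level $(1+\varepsilon)(1-\varepsilon_1)\ge1+\varepsilon_1$ for the rates $\alpha$.

Let $z=1+\varepsilon_2$. Convexity gives $q_i(z)\le q_i+\varepsilon_2/\varepsilon_1$. Together with (4), this yields

$$
\sum_iq_i(z)\le1-(\varepsilon_1/2)^N+N\varepsilon_2/\varepsilon_1<1. \tag{6}
$$

The map for the shared network is $\Phi(v)_x=(\lambda_x/s_x)e^{(Av)_x}$. Let $u(\cdot)$ be associated with $\Phi$ as in Lemma 3, and put $\chi_i=\beta_i/c_i$. The substitution $v=c_i\tilde v$ turns (3) into

$$
\tilde v\mapsto\min\{r_i/c_i,\,w\chi_i\Phi(\tilde v)\}. \tag{7}
$$

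Hence $q_i(w)=c_iu(w\chi_i)$ for $w\le z$. Since $\sum_ic_i=\sum_ic_i\chi_i=1$, Jensen's inequality and (6) give

$$
u(z)\le\sum_ic_iu(z\chi_i)=\sum_iq_i(z)<1. \tag{8}
$$

So the shared network has an uncongested fixed point. It remains to exclude a congested one. Let $i$ be the first class with $\chi_i\ge1$. For $j<i$ we have $q_j=c_ju(\chi_j)\le c_ju(z)<c_j$. Consequently,

$$
r_i\ge1-\sum_{j<i}c_j\ge c_i.
$$

Class $i$ passes at level $z$, and $z\chi_i\ge z$. By (7) and Lemma 3(c), the greatest fixed point of $\min\{r_i/c_i,z\Phi\}$ is $u(z)$. Since $r_i/c_i\ge1$, the greatest fixed point of $\min\{1,z\Phi\}$ is at most $u(z)<1$. Thus the shared network passes at level $1+\varepsilon_2$ and is stable by Theorem 1(a).

Theorem 1(a) also gives stability of the dedicated network at $\alpha$. The two vectors of transmission fractions are within $\varepsilon_2$ of $u(1)$ and within $N\varepsilon_2$ of $\sum_iq_i$, respectively. Jensen's inequality gives $u(1)\le\sum_iq_i$, and $(N+1)\varepsilon_2\le\varepsilon$. ∎

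*Remark 2.* The proof also shows what a partition can provide. The limiting success probability of class $i$ at $x$ is $s_x\exp(-(Au(\chi_i))_x)$, and it is $s_x\exp(-(Au(1))_x)$ under sharing. A class with $c_i\ge\beta_i$ therefore does at least as well as under sharing at every device. This agrees with the advantage that [1] observed for the first class under equal allocation at low $\theta$.

### C. Overlapping Allocation

Theorem 2 uses the disjointness of the pools in an essential way.

**Theorem 3.** *Fix $N$ and $0<\varepsilon<1$.*

*(a) For every $L$ and $c$ there is $\gamma>0$ with the following property. Consider an $(L,c)$-regular network with arbitrary pools, $n\le\gamma C^2$, and rates $\alpha$ with a common mix. If the network is stable whenever only one of the classes is switched on, then the shared network is stable at $(1-\varepsilon)\alpha/N$.*

*(b) There is $\nu_0$ such that for every $L\ge\nu_0$ there is $\gamma>0$ with the following property. Suppose that $n\le\gamma C^2$, that $s_x=s\ge e^{-L}$, and that $\sum_yA_{xy}=\nu\in[\nu_0,L]$ for all $x$. Then the nested pools*

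$$
P_i=\bigl\{1,\dots,C-(i-1)\lceil C/\nu^2\rceil\bigr\}
$$

*give a stable network whenever $\alpha_{x,i}\le(1-\varepsilon)se^{-\nu}$ for all $x$ and $i$. The shared network is unstable whenever $\sum_i\alpha_{x,i}>se^{-\nu}$ for all $x$.*

*Proof.* (a) Choose $i$ with $\beta_i\ge1/N$. Class $i$ alone is a stable one-class network, so it passes at level $1-\varepsilon/2$ by Theorem 1(b). Since $c_i\le1$,

$$
(1+\varepsilon/2)(1-\varepsilon)\Phi/N\le(1-\varepsilon/2)\Psi_i,
$$

where $\Phi$ is as in the preceding proof. The shared network with rates $(1-\varepsilon)\alpha/N$ therefore passes at level $1+\varepsilon/2$, and Theorem 1(a) applies.

(b) Under sharing, if all devices transmit, each succeeds with probability at most $se^{-\nu}$, independently over slots. Starting from large backlogs, there is thus a positive probability that no device ever empties. This proves the last claim.

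For the nested pools, take $\gamma$ small enough that $C\ge L^2$. Then $c_i\ge1-2N/\nu^2\ge1/2$ for large $\nu_0$. Fix $x$ and a channel $k$. Let $V\le\nu$ be the sum of $A_{xy}$ over the transmitting devices whose current pool contains $k$. By (2), for large $\nu_0$,

$$
\prod_y\bigl(1-a_{xy}\pi_y(k)\bigr)\ge e^{-V-O(N/\nu)}\ge(1-\varepsilon/4)e^{-V}. \tag{9}
$$

Hence $p_{x,i}(t)\ge p^-:=(1-\varepsilon/4)se^{-\nu}$ in every slot, and $\alpha_{x,i}/p^-\le1-3\varepsilon/4$. Put

$$
p^+=\frac{s}{2\nu^2}e^{-(1-\varepsilon/4)\nu}.
$$

For large $\nu_0$ we have $\alpha_{x,i}/p^+\le2\nu^2e^{-\varepsilon\nu/4}\le\varepsilon/(4N)$.

We show by induction that $p_{x,j}(t)\ge p^+$ for $j<N$, up to an error exponentially small in $C$. Suppose this holds for all $j<i$. Use the bound $p^+$ for these classes and $p^-$ for class $i$. Then $m\le1-\varepsilon/2$ in Lemma 2. Part (a) of that lemma with $\delta=1$ gives

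$$
V_{x,i}(t)\le(1-\varepsilon/2)\nu+1\le(1-\varepsilon/4)\nu,
$$

again up to an exponentially small error.

If $i<N$, the channels in $P_i\setminus P_{i+1}$ are used only by classes $1,\dots,i$. They form a fraction at least $\nu^{-2}$ of $P_i$. Equations (1) and (9) therefore give $p_{x,i}(t)\ge p^+$. If $i=N$, Lemma 2(c) with $\delta=\varepsilon/2$ gives stability, because $n\le\gamma C^2$ and the error is exponentially small. ∎

Each of the $N$ classes can thus carry almost the entire throughput of the shared network, while the guard channels occupy a fraction at most $2N/\nu^2$ of the spectrum. The gain concerns heavy load and the protocol of [1], in which backlogged devices always transmit. We do not compare it with access barring or backoff.

## V. Examples and Counterexamples

### A. A Single Cell

With one base station and channel inversion, $a_{xy}=\theta/(1+\theta)$ for $x\ne y$, and $s_x=s$. Put $\nu=(n-1)\theta/((1+\theta)C)$, and let all devices have rates $\alpha_i$. By symmetry the vectors in the test are constant, and class $i$ passes at level $w$ exactly when

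$$
w\alpha_i<s\,r_i\,e^{-\nu r_i/c_i}.
$$

Sharing requires $\sum_i\alpha_i<se^{-\nu}$. A partition already requires $\alpha_1<se^{-\nu/c_1}$, which is exponentially more restrictive when $\nu$ is large.

Take $N=2$ and $\nu>c_2$. The function $re^{-\nu r/c_2}$ is then decreasing near $r=1$. By Theorem 1, for large $C$, adding class-1 traffic can stabilize an unstable dedicated network. The induced vacations reduce contention in the second pool. The dedicated stability region therefore need not contain all rates below its Pareto frontier.

### B. Few Channels

**Proposition 1.** *For every $\Gamma\ge1$ there are a network with $C=N=2$ and rates $\alpha$ with a common mix that have the following properties. With one channel dedicated to each class, the network is stable whenever each class is multiplied by a factor in $[1,2]$. Under sharing, it is unstable at $\alpha/\Gamma$.*

*Proof.* See Appendix D. ∎

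The example uses hard collisions, and its load grows with $\Gamma$. It shows that no version of Theorem 2 holds for all finite networks, even with a constant-factor loss in the rates.

### C. Large Networks

**Proposition 2.** *For every large $C$ there is a $(10,1)$-regular one-class network with $n=O(C^2\log C)$ that passes at level $6/5$ and is unstable.*

*Proof.* See Appendix D. ∎

The size condition in Theorem 1 is therefore optimal up to a logarithmic factor.

## VI. Conclusion

For regular networks with at most $\gamma C^2$ devices, a recursion of greatest fixed points decides the stability of prioritized interacting queues with disjoint pools, up to a small margin in each class. For a common class mix and up to this margin, sharing carries all traffic that any partition carries, whatever the geometry. Overlapping pools can do better. Under heavy uniform load, nested guard channels approach the largest gain, a factor $N$, available to pools that also carry each class alone.

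We have not optimized $\gamma$, and the theorems give no guarantee at a particular value such as $C=64$. It remains open whether the comparison in Theorem 2 extends to larger regular networks or to the infinite plane.

## Appendix A: Proof of Lemma 1

Write $a_y=a_{xy}$. Steps 1 and 2 concern one slot and are conditional on the past. They use only that the class sent by each device is determined by the past, so dummy packets are allowed.

**Step 1: Failure indicators.** Let $F_y$ indicate that $y$ transmits and fails. We claim that for all functions $\varphi_y:\{0,1\}\to[-\frac14,\frac14]$,

$$
\log\mathbb E\exp\Bigl(\sum_ya_y\varphi_y(F_y)\Bigr)\le\sum_ya_y\bigl(\mathbb E\varphi_y+K\operatorname{Var}\varphi_y\bigr). \tag{10}
$$

Take $d_y\in[0,1]$, and let $Y_k$ be the set of devices choosing channel $k$. Put

$$
X_k=\sum_{y\in Y_k}a_yd_yF_y,\qquad W_k=\sum_{y\in Y_k}a_y,\qquad X=\sum_kX_k.
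$$

Given the channel choices, the $X_k$ are independent, since they depend on the fading of disjoint sets of devices. For fixed fading, $X_k$ is nondecreasing in $Y_k$.

We use the following consequence of negative association [16], [17]. Suppose that items choose bins independently, and that nonnegative functions of the contents of distinct bins are all nondecreasing or all nonincreasing. Then the expectation of their product is at most the product of their expectations. Applied to $\mathbb E[e^{\pm X_k}\mid Y_k]$, this gives $\mathbb Ee^{\pm X}\le\prod_k\mathbb Ee^{\pm X_k}$.

Next, $\log\mathbb Ee^{\pm X_k}\le\pm\mathbb EX_k+\mathbb E[X_k^2e^{X_k}]$. We have $X_k\le W_k$, and the Cauchy–Schwarz inequality gives $X_k^2\le W_k\sum_{y\in Y_k}a_yd_y^2F_y$. Writing $k(y)$ for the channel of $y$, we obtain

$$
\log\mathbb Ee^{\pm(X-\mathbb EX)}\le\sum_ya_yd_y^2\,\mathbb E\bigl[F_ye^{2W_{k(y)}}\bigr]. \tag{11}
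$$

Condition on $k(y)=k$, and put $\ell=\sum_za_{yz}\pi_z(k)\le L/c$. Given $Y_k$, the failure probability of $y$ is at most $1-s_y+\sum_{z\in Y_k}a_{yz}$. The other devices choose independently, and

$$
\prod_z\bigl(1+\pi_z(k)(e^{2a_z}-1)\bigr)\le\exp(e^2L/c).
$$

Forcing $y$ and one other device into $Y_k$ multiplies $e^{2W_k}$ by at most $e^4$. Therefore

$$
\mathbb E\bigl[F_ye^{2W_k}\mid k(y)=k\bigr]\le K(1-s_y+\ell).
$$

On the other hand,

$$
\mathbb E[F_y\mid k(y)=k]\ge1-s_ye^{-\ell}\ge\max\Bigl\{1-s_y,\frac{\ell}{1+L/c}\Bigr\}.
$$

The expectation on the right of (11) is thus at most $K\mathbb EF_y$. Since $\mathbb EF_y\le1-p_0$, it is at most $K\operatorname{Var}F_y$.

Finally, write $\varphi_y(F_y)=\varphi_y(0)+d'_yF_y$ with $|d'_y|\le1/2$. Split the sum according to the sign of $d'_y$, apply the Cauchy–Schwarz inequality, and use (11) with $d_y=2|d'_y|$ on each part. This proves (10).

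**Step 2: Functions of the inputs.** Let $g_y$ be a function of $\xi_y$ with mean zero and $|g_y|\le1/8$. Given all failure indicators, the inputs are independent, and the law of $\xi_y$ depends only on $F_y$. Put $\varphi_y=\mathbb E[g_y+g_y^2\mid F_y]$. Then

$$
\mathbb E[e^{a_yg_y}\mid F_y]\le e^{a_y\varphi_y},\qquad
\mathbb E\varphi_y=\operatorname{Var}g_y,\qquad
\operatorname{Var}\varphi_y\le2\operatorname{Var}g_y.
$$

By (10), $\log\mathbb E\exp(\sum_ya_yg_y)\le K_1\sum_ya_y\operatorname{Var}g_y$ for a constant $K_1=K_1(L,c)$.

Put $R=\max\{8,6K_1\}$. The inequality $e^z\ge1+z+z^2/3$ on $[-1,1]$ shows that

$$
R^{-1}\log\mathbb Ee^{Rg}\ge\tfrac R6\operatorname{Var}g
$$

for centered $g$ with $|g|\le1/R$. Consequently, whenever each $g_y$ takes values in an interval of length $1/R$,

$$
\mathbb E\exp\Bigl(\sum_ya_yg_y\Bigr)\le\prod_y\bigl(\mathbb Ee^{Rg_y}\bigr)^{a_y/R}. \tag{12}
$$

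**Step 3: Iteration over time.** Fix $|\mu|\le1/R$ and put $g_y^{(t)}=\mu f_y$. Define $g_y^{(\tau)}$ from $g_y^{(\tau+1)}$ by integrating $\exp(Rg_y^{(\tau+1)})$ over $\xi_y(\tau)$ and applying $R^{-1}\log$. This is a function of the inputs of $y$ before slot $\tau$, and its values stay in the same interval.

Apply (12) conditionally in slots $t-1,\dots,0$, and then use Hoeffding's lemma. We obtain

$$
\mathbb E\exp\Bigl(\mu\sum_ya_y(f_y-\mathbb Ef_y)\Bigr)
\le\prod_y\bigl(\mathbb Ee^{R\mu(f_y-\mathbb Ef_y)}\bigr)^{a_y/R}
\le e^{LCR\mu^2/8}.
$$

The Chernoff bound with $\mu=\pm\delta/(LR)$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

Since $p_{y,j}(t)\in[p_0,1]$, we may assume $\bar p_{y,j}\in[p_0,1]$. Indeed, either clipping $\bar p_{y,j}$ to this interval preserves the hypothesis and strengthens the conclusion, or the hypothesis fails in every slot and there is nothing to prove.

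Fix $y$ and consider only its first $i$ classes. A class-$j$ packet leaves when all higher queues are empty, queue $j$ is nonempty, and $U_y(t)$ is at most the threshold $p_{y,j}(t)$. Induction over slots shows that smaller thresholds and larger initial queues give larger queues in every class.

We compare the device with two systems driven by the same inputs. Call a slot *bad* if the hypothesis fails for $y$. This event is determined by the past.

- The *reference* system starts empty and always uses the thresholds $\bar p_{y,j}$.
- The *hybrid* system uses $\bar p_{y,j}$ in all slots that are not bad. In case (a), it starts from the actual state and uses threshold $0$ in bad slots. In case (b), it starts empty and uses threshold $1$ in bad slots.

The hybrid dominates both the actual and the reference system in case (a), and it is dominated by both in case (b).

Let $W=\sum_jQ_j/\bar p_{y,j}$, where $Q_j$ are the hybrid queue lengths, and let $\Lambda=\sum_j\alpha_{y,j}/\bar p_{y,j}$. Let $I(T)$ count the idle slots before $T$. Summing the conditional drifts gives

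$$
W(T)=W(0)+(\Lambda-1)T+I(T)+D(T)+M(T). \tag{13}
$$

Here $|D(T)|$ is at most $1/p_0$ times the number of bad slots before $T$. The process $M$ is a martingale with bounded increments, so $\mathbb E\max_{t\le T}|M(t)|=o(T)$.

The inequality $W(T)\ge0$ bounds $I(T)$ from below. Applying (13) at the last idle slot before $T$, where $W=0$, bounds it from above. Together these give

$$
\limsup_T\bigl|\mathbb EI(T)/T-(1-m_y)\bigr|\le\omega/p_0. \tag{14}
$$

The same statement with $\omega=0$ holds for the reference system. Since the two systems are ordered, their busy indicators differ on a set of density at most $\omega/p_0$. Equation (14) also gives the idle-density claim in (b).

Let $f_y(t)$ be the busy indicator of the reference system. It is a function of the past inputs of $y$. Its mean is nondecreasing in $t$, because the system is monotone and starts empty. Hence $\mathbb Ef_y(t)\to m_y$. For a pinned device in (b), take $f_y=1$ and ignore the hybrid.

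Lemma 1 now bounds the density of

$$
\Bigl|\sum_yA_{xy}(f_y(t)-m_y)\Bigr|>\delta/2
$$

by $2e^{-\delta^2C/K}$. By Markov's inequality, the total weight $\sum_yA_{xy}$ of the devices whose hybrid and reference indicators differ exceeds $\delta/2$ on a set of density at most $2L\omega/(p_0\delta)$. This proves (a) and (b).

For (c), the reference system is an aperiodic positive recurrent chain by Foster's criterion applied to its workload. Its stationary idle probability is at least $\delta$. Choose a finite set $S$ of its states whose complement has density at most $1/(4n)$. Then choose $M_0$ so large that, from every state in $S$, the reference system is idle $M_0$ slots later with probability at least $\delta/2$.

If the actual backlog of $y$ exceeds $M_0$, then $y$ is still busy $M_0$ slots later. The future inputs of $y$ are independent of the past. Slots in which the actual system is busy and the reference is idle have density at most $\omega/p_0$. The density of slots with backlog above $M_0$ is therefore at most

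$$
\frac1{4n}+\frac{2\omega}{p_0\delta}\le\frac1{2n}.
$$

Summing over devices, we find that from every initial state some finite set of network states is occupied, in expectation, at least half of the time asymptotically. The empty state is accessible from every state. It is therefore positive recurrent and is reached with probability at least $1/2$ from every state. A uniform positive lower bound on this probability implies that the empty state is reached almost surely. ∎

## Appendix C: Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $L$, $c$ and $\varepsilon$. Recall that $N\le1/c$. We choose $\delta$ small in terms of these parameters, and then choose $\gamma$ small in terms of $\delta$.

**Step 1: Error budget.** We will apply Lemma 2 at most $2N(n/(\delta C)+2)+2$ times in succession, always with the same $\delta$. Including union bounds over classes, each application changes the largest error so far from $\omega$ to at most $K'(\omega+e^{-\delta^2C/K})$, where $K'$ depends on $L$, $c$ and $\delta$.

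Since $n/C\le\gamma C$ and $C\ge\gamma^{-1/2}$, for small $\gamma$ all errors are at most $e^{-\delta^2C/(2K)}$. This is in turn at most $p_0\delta/(8n)$. We say that a statement holds *essentially* if it holds up to such an error from every initial state.

Put $J_{x,j}(t)=\sum_yA_{xy}\mathbf 1\{H_y(t)=j\}$, so that $J_j=V_j-V_{j-1}$ with $V_0=0$. For disjoint pools and large $C$, equations (1) and (2) give

$$
s_xe^{-(J_{x,j}(t)+\delta)/c_j}\le p_{x,j}(t)\le s_xe^{-J_{x,j}(t)/c_j}. \tag{15}
$$

We prove by induction on $i$ that, if classes $1,\dots,i$ pass at level $1+\varepsilon$, then essentially

$$
|J_{x,j}(t)-(Aq_j)_x|\le\eta_i\quad\text{for all }j\le i, \tag{16}
$$

where $\delta\le\eta_i=O(\delta)$. The case $i=0$ is vacuous, with $\eta_0=\delta$.

**Step 2: Improving a bound.** Assume that the classes before $i$ pass at level $1+\varepsilon$ and satisfy (16), and write $\eta=\eta_{i-1}$. Put $p^*_{x,j}=s_xe^{-(Aq_j)_x/c_j}$. Since $q_j=\Psi_j(q_j)$ for $j<i$,

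$$
\sum_{j<i}\alpha_{x,j}/p^*_{x,j}=1-r_{x,i}.
$$

By (15) and (16), essentially

$$
p_{x,j}(t)=p^*_{x,j}e^{O(\eta)}\quad(j<i),\qquad V_{i-1}(t)=A(1-r_i)+O(\eta). \tag{17}
$$

Let $\zeta=K_0\eta$ and $w_0=e^{2\zeta/c}$, where $K_0\ge1$ is a large constant. For deterministic $0\le v\le r_i$, we claim the following implications between statements that hold essentially:

$$
J_i\le Av+\zeta\ \Longrightarrow\ J_i\le A\min\{r_i,w_0\Psi_i(v)\}+\zeta, \tag{18}
$$

$$
J_i\ge Av-\zeta\ \Longrightarrow\ J_i\ge A\min\{r_i,w_0^{-1}\Psi_i(v)\}-\zeta. \tag{19}
$$

Under the hypothesis of (18), equation (15) gives $p_{x,i}(t)\ge w_0^{-1}s_xe^{-(Av)_x/c_i}$. Use this bound and (17) in Lemma 2(a). The resulting vector $m$ satisfies

$$
m\le1-r_i+\min\{r_i,w_0\Psi_i(v)\}+O(\eta),
$$

with a constant independent of $K_0$. Subtracting the estimate for $V_{i-1}$ in (17) proves (18) when $K_0$ is large. Lemma 2(b) proves (19) in the same way.

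If a set $Z$ of devices is pinned in class $i$, the higher classes are unaffected. Then (19) holds with the vector $\min\{r_i,w_0^{-1}\Psi_i(v)\}$ replaced by $r_i$ on $Z$.

**Step 3: Stopping the iteration.** The hypothesis of (18) holds for $v=r_i$, by (17) and $V_i\le A1$. The hypothesis of (19) holds for $v=0$. Iterating gives a decreasing and an increasing sequence of vectors in $[0,r_i]$.

Each sequence moves by at most $n$ in total in the $\ell^1$ norm. Hence, within $n/(\delta C)+1$ steps, some step has $\ell^1$ norm at most $\delta C$. The entries of $A$ are at most $1/C$, so this step changes $Av$ by at most $\delta$ in each coordinate.

Stop each sequence after such a step, and put $w=w_0e^{\delta/c}=1+O(\delta)$. The final vectors $v^+$ and $v^-$ satisfy

$$
v^+\le\min\{r_i,w\Psi_i(v^+)\},\qquad v^-\ge\min\{r_i,w^{-1}\Psi_i(v^-)\}. \tag{20}
$$

Essentially, $Av^--\zeta\le J_i\le Av^++\zeta$. If $Z$ is pinned, we use only the lower bound, and $v^-=r_i$ on $Z$.

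Now suppose that class $i$ passes at level $1+\varepsilon$, and pin no devices. Tarski's theorem gives $v^+\le q_i(w)$. Lemma 3(b) gives $v^-\ge q_i(1/w)$. By (5), both $q_i(w)$ and $q_i(1/w)$ are within $O(\delta)$ of $q_i$. This completes the induction for (16).

**Step 4: Proof of (a).** By (16), essentially $p_{x,j}(t)=p^*_{x,j}e^{O(\delta)}$ for all classes. In Lemma 2(c) we may therefore take

$$
m\le\sum_jq_j+O(\delta)\le1-(\varepsilon/2)^N+O(\delta)\le1-\delta,
$$

using (4). The network is stable. In steady state, flow balance gives

$$
\alpha_{x,j}=\mathbb E\bigl[\mathbf 1\{H_x=j\}\,p_{x,j}\bigr].
$$

It follows that $\mathbb P\{H_x=j\}=q_{x,j}+O(\delta)$.

**Step 5: Proof of (b).** Classes after $i$ do not affect the first $i$ classes and can be ignored. The first $i-1$ classes form a stable network by (a).

Pin the nonempty set $Z=\{x:q_i(1-\varepsilon)_x=r_{x,i}\}$ in class $i$. For small $\delta$ we have $1/w\ge1-\varepsilon$. By (20) and Lemma 3(b), $v^-\ge q_i(1-\varepsilon)$. Thus, for $x\in Z$,

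$$
\Psi_i(v^-)_x\ge r_{x,i}/(1-\varepsilon). \tag{21}
$$

By (15) and (21), essentially

$$
p_{x,i}(t)\le\frac{w_0\alpha_{x,i}}{\Psi_i(v^-)_x}\le\frac{w_0(1-\varepsilon)\alpha_{x,i}}{r_{x,i}}.
$$

By (17) and Lemma 2(b), the slots in which $x$ has no packet of a higher class have density at most $r_{x,i}+O(\delta)$. Also, (4) gives $r_{x,i}\ge(\varepsilon/2)^N$, and (21) gives $\alpha_{x,i}\ge p_0r_{x,i}$.

Let $S_x(t)$ indicate a successful class-$i$ transmission by $x$. For small $\delta$, these estimates show that

$$
\{S_x(t)=1\}\text{ has density at most }(1-\varepsilon/2)\alpha_{x,i},\qquad x\in Z. \tag{22}
$$

It remains to turn this bound into an almost sure statement. Draw in advance, for each device and slot, the arrivals, the fading, and one channel from each pool. Given the higher classes, the class-$i$ system is then monotone: larger class-$i$ queues cause more interference and remain larger.

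Start the higher classes in their stationary law, and start the unpinned class-$i$ queues empty. By Fatou's lemma, (22) also holds for this initial law. For each $x\in Z$, we can therefore choose $\tau$ with $\mathbb ES_x(\tau)<\alpha_{x,i}$.

For $t\ge\tau$, let $S'_x(t)$ be the corresponding indicator in a copy whose unpinned class-$i$ queues are emptied at time $t-\tau$. Monotonicity gives $S_x(t)\le S'_x(t)$. The sequence $S'_x(t)$ is stationary and ergodic, because it is a fixed function of the higher-class state at $t-\tau$ and the randomness of the following $\tau+1$ slots. Its mean is $\mathbb ES_x(\tau)$.

Hence, for every $x\in Z$, the cumulative class-$i$ arrivals minus $\sum_{t<T}S_x(t)$ tend to infinity almost surely. For some $M_0$ and some initial state of the higher classes, there is thus a positive probability that all these differences stay above $-M_0$ forever.

Start the original network from that state, with $M_0$ class-$i$ packets at each device of $Z$. On this event it makes the same transmissions as the pinned network and never empties. It is unstable. ∎

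## Appendix D: Proofs of Propositions 1 and 2

In both examples each device has its own receiver, there is no noise, all $a_{xy}$ are $0$ or $1$, and arrivals are Bernoulli.

### A. Proof of Proposition 1

The devices are $o$, $y_1,\dots,y_m$ and $x$. The only nonzero coefficients are $a_{y_k,o}=a_{x,y_k}=1$. Put $\beta=1/(64\Gamma)$ and use the mix $(\beta,1-\beta)$. Let

$$
\lambda_o=\lambda_{y_k}=1/8,\qquad\lambda_x=e^{-\beta m},
$$

where $m$ is large.

Consider sharing at the rates $\alpha/\Gamma$. Each $y_k$ receives a class-2 packet in a slot with probability at least $1/(16\Gamma)$. It then transmits in the next slot and chooses the channel of $x$ with probability $1/2$. Hence $x$ succeeds with probability at most

$$
\bigl(1-1/(32\Gamma)\bigr)^m\le e^{-2\beta m}<\lambda_x/\Gamma.
$$

The shared network is unstable.

Now dedicate one channel to each class, and multiply each class by a factor in $[1,2]$. We use Loynes' theorem [19]: a queue with jointly stationary ergodic arrivals and service opportunities couples, from any initial state, to a finite stationary version if its arrival rate is below its service rate. The network has no feedback, so the theorem can be applied to one queue after another.

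Device $o$ always succeeds and is idle at least $3/4$ of the time. Each $y_k$ has total arrival rate at most $1/4$ and can be served whenever $o$ is idle. These devices are therefore stable.

Let $\alpha'\in[\beta/8,\beta/4]$ be their class-1 arrival rate. Device $o$ sends class 1 exactly in the slots that follow its class-1 arrivals. Hence $y_k$ holds a class-1 packet with stationary probability $\alpha'/(1-\alpha')\le\beta/3$. Given the arrivals at $o$, the devices $y_k$ are i.i.d. By Jensen's inequality, none of them sends class 1 with probability

$$
\psi\ge(1-\beta/3)^m\ge e^{-\beta m/2}.
$$

The class-1 queue of $x$ has service rate $\psi$ and arrival rate at most $\psi/2$. It is stable, and flow balance shows that it is empty with probability at least $\psi/2$.

Put $\tau=\lceil(8/\beta)\log(2m)\rceil$. Suppose that this queue is empty at time $t$, and consider the following events in slots $t,\dots,t+\tau-1$:

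- Device $o$ receives a class-1 packet in every slot.
- Every $y_k$ receives at least one class-1 packet.
- Device $x$ receives no class-1 packet.

These events are independent of each other and of the past. Their probabilities are at least $(\beta/8)^\tau$, $1/2$ and $1/2$. If all occur, then in slot $t+\tau$ every $y_k$ is still on channel 1, and $x$ can send a class-2 packet without interference.

The class-2 service rate of $x$ is thus at least $(\psi/8)(\beta/8)^\tau$. For fixed $\beta$, this is at least $e^{-\beta m/2}$ times a fixed negative power of $m$, which exceeds $2\lambda_x$ for large $m$. All queues therefore couple to finite stationary versions. Since the empty state is accessible from every state, the network is stable. ∎

### B. Proof of Proposition 2

Take groups $G_0,\dots,G_M$ of $m=10C$ devices each. Set $a_{xy}=1$ exactly when $x\in G_{k+1}$ and $y\in G_k$ for some $k$. Every arrival rate is $1/40$. Since

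$$
\tfrac65\cdot\tfrac1{40}\,e^{1/2}<\tfrac1{20},
$$

induction over the groups gives $q_1(6/5)\le1/20$. The network passes at level $6/5$.

Call an interval a *jam* of $G_k$ if all devices of $G_k$ are busy throughout it. Draw a channel for every device in every slot. For $x\in G_{k+1}$, let $S_x(t)$ indicate that the channel of $x$ differs from those of all devices in $G_k$. These indicators are i.i.d. over time with mean at most $e^{-10}$. During a jam of $G_k$, they bound the departures from $x$.

Consider an interval of large length $\tau$ that starts at $t$. Since $1/40-e^{-10}>1/50$, Hoeffding's inequality gives an absolute constant $K_2$ with the following property. Except with probability $mK_2e^{-\tau/K_2}$, for every $x\in G_{k+1}$ and every $\tau/200\le j\le\tau$, the arrivals in the first $j$ slots exceed the sum of $S_x$ over those slots by at least $j/50$.

If the interval is a jam of $G_k$, then on this event every device of $G_{k+1}$ is busy from $t+\lceil\tau/200\rceil$ until $t+\tau$. At that time it holds at least $\tau/50$ packets, and it loses at most one per slot. Thus $G_{k+1}$ has a jam of length $\lceil1.01\tau\rceil$ starting at $t+\lceil\tau/200\rceil$.

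Put $\tau_{k+1}=\lceil1.01\tau_k\rceil$, and choose $\tau_0=O(\log C)$ so large that

$$
\sum_kmK_2e^{-\tau_k/K_2}\le1/200.
$$

Divide time into blocks of length $\tau_0$. With probability $40^{-m\tau_0}$, every device of $G_0$ receives a packet in every slot of a given block. This creates a jam of length $\tau_0$ starting one slot later.

Let $T=6\cdot40^{m\tau_0}\tau_0$. With probability at least $1-e^{-6}$, such a jam starts at some time $t_0\in[1,T]$. The first such time depends only on the arrivals of $G_0$, so it is independent of the variables used to propagate the jam.

Choose $M=O(m\tau_0)=O(C\log C)$ such that $\tau_{M-1}\ge T$, and put $d=\sum_{k<M-1}\lceil\tau_k/200\rceil$. From every initial state, with probability at least $0.99$, the group $G_{M-1}$ has a jam of length at least $T$ starting at $t_0+d$. This jam contains the deterministic slot $T+d$.

A device of $G_M$ therefore succeeds in that slot with probability at most $0.01+e^{-10}<1/40$. Under a stationary law, this probability would equal its arrival rate $1/40$. No stationary law exists, and $n=m(M+1)=O(C^2\log C)$. ∎

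## References

[1] M. Emara, H. ElSawy, and G. Bauch, "Prioritized multi-stream traffic in uplink IoT networks: Spatially interacting vacation queues," arXiv:1907.07888.

[2] B. S. Tsybakov and V. A. Mikhailov, "Ergodicity of a slotted ALOHA system," *Probl. Inf. Transm.*, vol. 15, 1979.

[3] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[4] W. Szpankowski, "Stability conditions for some distributed systems: Buffered random access systems," *Adv. Appl. Probab.*, vol. 26, 1994.

[5] S. Borst, M. Jonckheere, and L. Leskelä, "Stability of parallel queueing systems with coupled service rates," *Discrete Event Dyn. Syst.*, vol. 18, 2008.

[6] C. Bordenave, D. McDonald, and A. Proutière, "Asymptotic stability region of slotted Aloha," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[7] S. Ashrafi, C. Feng, and S. Roy, "Performance analysis of CSMA with multi-packet reception: The inhomogeneous case," arXiv:1609.02300.

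[8] Y. Yang and L. Dai, "Achieving stability for Aloha networks with multiple receivers," arXiv:2406.02186.

[9] P. S. Dester, P. Cardieri, and J. M. C. Brito, "On the stability of a N-class Aloha network," arXiv:1711.07116.

[10] L. Ying, "Steady-state approximation error of heterogeneous mean-field models," arXiv:2606.09022.

[11] D. R. Smith and W. Whitt, "Resource sharing for efficiency in traffic systems," *Bell Syst. Tech. J.*, vol. 60, 1981.

[12] M. Vilgelm, H. M. Gürsu, W. Kellerer, and M. Reisslein, "LATMAPA: Load-adaptive throughput-maximizing preamble allocation for prioritization in 5G random access," *IEEE Access*, vol. 5, 2017.

[13] C.-M. Chang, Y.-J. Lin, C.-S. Chang, and D.-S. Lee, "On the stability regions of coded Poisson receivers with multiple classes of users and receivers," arXiv:2107.10696.

[14] D. Hong and S. S. Rappaport, "Traffic model and performance analysis for cellular mobile radio telephone systems with prioritized and nonprioritized handoff procedures," *IEEE Trans. Veh. Technol.*, vol. 35, 1986.

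[15] R. J. Gibbens, P. J. Hunt, and F. P. Kelly, "Bistability in communication networks," in *Disorder in Physical Systems*, Oxford Univ. Press, 1990.

[16] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

[17] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures Algorithms*, vol. 13, 1998.

[18] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[19] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Math. Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[20] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific J. Math.*, vol. 5, 1955.
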